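\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\rows}{\operatorname{rows}}
\newcommand{\cols}{\operatorname{cols}}

\begin{document}

\begin{frontmatter}
\title{Generalized Chinese Chess with the Perpetual Chase Rule is EXPSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A repetition in Chinese Chess is not always a draw: the rules penalize a player who checks in every move, or who chases the same piece in every move. We prove that with this rule it is EXPSPACE-complete to decide whether Red has a winning strategy on an $n\times n$ board, with enlarged palaces and no limit on the number of moves. The result holds for every fixed $k\ge2$, when the game is judged at the $k$-th occurrence of a position from all moves played since its first occurrence. It needs only mild assumptions on what counts as a chase. If only perpetual check is penalized, the problem is in EXPTIME. Our reduction uses king chasing to force both players to run a program, and a gadget with two moving horses to test whether a position has occurred before.
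\end{abstract}
\end{frontmatter}

\section{Introduction}

The natural complexity class for a board game with reversible moves is EXPTIME. In 1979, Stockmeyer and Chandra introduced EXPTIME-complete games on Boolean formulas \cite{SC}. In 1981, Fraenkel and Lichtenstein reduced one of them to Chess \cite{FL}. In 1984, Robson showed that some games become EXPSPACE-complete if their rules are changed to forbid every repetition \cite{Robson}. In 2001, Yokota et al.\ proved that Tsume-Shogi, in which the attacker must always check, is EXPTIME-complete \cite{Yokota}. In 2019, Zhang proved EXPTIME-completeness for Chinese Chess \cite{Zhang}. In 2026, Li, Zhang and Yang studied \emph{king chasing} in Chinese Chess, that is, mating by consecutive checks, and proved it NP-hard \cite{LZY}.

An EXPTIME upper bound comes from tabulating all positions. This is valid when repetitions are draws, but Chinese Chess is not played that way. The World Xiangqi Rules \cite{WXF} penalize perpetual check and perpetual chase, and devote more than half of their pages to repetitions. The resulting dependence on history is a known difficulty for game programs \cite{WHH,Pham,TW}. We determine its effect on the complexity of the game. The repetition rule is stated in Definition~\ref{def:rule}. It has a parameter $k$, and $k=3$ is threefold repetition.

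\begin{definition}[The Chinese Chess problem with repetition rule]\label{def:problem}\ \par
\noindent{\bf Input.} A position of generalized Chinese Chess on an $n\times n$ board, with no earlier history.

\noindent{\bf Output.} Does Red have a winning strategy under the repetition rule?
\end{definition}

As in \cite{LZY}, the palaces are enlarged and the number of pieces is arbitrary. As usual, draws by a move-count limit are not considered.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and a notion of chase that satisfies (C0)--(C2) of Section~\ref{sec:rules}. The Chinese Chess problem with repetition rule is EXPSPACE-complete, even for positions containing only kings, rooks, horses and cannons.
\end{theorem}

The extra difficulty comes from one detail of the rule: a perpetual chase must have the \emph{same} victim throughout.

\begin{theorem}\label{thm:easy}
If Definition~\ref{def:rule} is changed so that only perpetual check is penalized, or so that a perpetual chase may consist of arbitrary checks and chases of arbitrary pieces, then the problem is in EXPTIME.
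\end{theorem}

King chasing also stays in EXPTIME under the repetition rule, because a repetition never wins for a player who always checks. So the sub-problem studied in \cite{LZY} is strictly easier than the whole game, unless $\mathrm{EXPTIME}=\mathrm{EXPSPACE}$.

We prove Theorem~\ref{thm:main} by a reduction from the following problem.

\begin{definition}[Succinct QBF]\ \par
\noindent{\bf Input.} A number $T$ in binary, and a circuit describing a 3-CNF formula $\varphi(v_1,\dots,v_T)$. Given a binary index $j$ and $l\in\{1,2,3\}$, the circuit outputs a pair $(i,c)$, meaning that the $l$-th literal of the $j$-th clause is ``$v_i=c$''.

\noindent{\bf Output.} Is $\exists v_1\forall v_2\exists v_3\cdots\varphi$ true?
\end{definition}

\begin{theorem}[see \cite{CKS}]\label{thm:qbf}
Succinct QBF and its complement are EXPSPACE-hard.
\end{theorem}

This is a standard consequence of the equality of EXPSPACE and alternating exponential time \cite{CKS}. One quantifies the choices of the machine and then, existentially, its Cook--Levin tableau, adding dummy variables to make the quantifiers alternate. Each clause is computable from its index in polynomial time.

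Our proof builds on several earlier ideas. Using the visited positions as an exponential memory is due to Robson \cite{Robson}. Games decided by their first cycle were studied by Aminof and Rubin, who found PSPACE-complete examples on explicit graphs \cite{AR}. Giving each player a formula that wins when true follows \cite{SC,FL}. Evaluating a formula by king chasing, and using a mate-in-one threat to keep the attacker checking, follow \cite{LZY}. The difficulty here is that repetitions are legal, and a single idle move in a repetition clears a player of any violation. Subsection~\ref{sub:rep} shows how the history can nevertheless be read.

Section~\ref{sec:rules} gives the rules, Section~\ref{sec:red} gives the gadgets and the proofs, and Section~\ref{sec:conc} lists open problems.

\section{Rules of Chinese Chess}\label{sec:rules}

Red and Black move alternately. We use four types of pieces.

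King: It moves one point horizontally or vertically inside its palace. For definiteness, each palace is its owner's half of the board. Our kings never move and stand on different vertical lines, so any palace containing the king would do.

Rook: It moves any distance along a horizontal or vertical line without passing a piece.

Cannon: It moves like a rook when it does not capture. To capture, it must leap over exactly one piece, called the \emph{screen}.

Horse: It makes a knight's move, provided that the adjacent point in the long direction of the move is empty.

A piece \emph{attacks} another if it could legally capture it. A \emph{check} is a move that attacks the enemy king, and we call every other move \emph{quiet}. A player may not leave his king attacked, and loses if he has no legal move.

A \emph{chase} is a move that threatens to win a piece other than the king. The rule book defines it through many cases. We assume only the following.
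\begin{itemize}
\item[(C0)] Whether a move chases a given piece is decidable in polynomial time from the position and the move.
\item[(C1)] A quiet move that brings a previously unattacked enemy rook under the attack of a cannon chases that rook.
\item[(C2)] A move chases a piece only if afterwards that piece is attacked by a piece which did not attack it before.
\end{itemize}
In (C1) it does not matter whether the rook is protected, since a rook is worth more than a cannon, or whether the move also threatens mate. The next definition follows the three levels of violation used to implement the World Xiangqi Rules in \cite{TW}.

\begin{definition}[The repetition rule]\label{def:rule}
A position consists of the placement of the pieces and the player to move. The game ends when a position occurs for the $k$-th time. The moves between its first and its $k$-th occurrence form the \emph{window}. A player has level $2$ if all his moves in the window are checks. Otherwise he has level $1$ if some enemy piece is chased by all his moves in the window, and level $0$ if there is no such piece. The player with the higher level loses. Equal levels give a draw.
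\end{definition}

We say that a player has a \emph{forced mate} if he can win with the repetition rule ignored. The rule cannot save his opponent. From the first position of a play in which he has a forced mate, let him mate as fast as possible. All positions from then on are distinct, and none has occurred earlier. Every strategy below is understood to switch to this behavior as soon as it can.

\section{The reduction}\label{sec:red}

The game takes place in an open square, the \emph{field}, which contains only horses. Subsections~\ref{sub:layout}--\ref{sub:mate} build gadgets around the field that punish every move of any other piece. Subsections~\ref{sub:control}--\ref{sub:together} arrange the horses.

\subsection{The layout}\label{sub:layout}

The field is $[1,N]^2$, with $N\ge41$. \emph{Red's formula} is a list of nonempty sets of rows $T_1,\dots,T_m\subseteq[1,N]$, called \emph{terms}. A term is true if none of its rows contains a field horse. The formula is true if one of its terms is true. \emph{Black's formula} is defined in the same way with $m$ sets of columns. Two rows and one column, at least $20$ points from the edges of the field, are called \emph{special}. All these data will be chosen later. Put
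\[
D=20(m+1),\qquad M=D+100,\qquad S=(m+3)N,\qquad L=N+S+200 .
\]
The board is $[-2L,2L]^2$, and Black's half is the lower one. The black king stands at $K=(L,-M)$. Red's gadgets use the following \emph{corridors}; see Figure~\ref{fig:layout}.
\begin{center}
\begin{tabular}{ll}
rows & $[-20m,L]\times[1,N]$\\
term columns & $\{-20j\}\times[-M,N+10]$, for $1\le j\le m$\\
check line & $\{L\}\times[-M+1,N+10+S]$\\
mate line & $[-D+1,L-2]\times\{-M\}$\\
penalty line & $\{-D\}\times[-M+1,L]$\\
pocket & the point $(L+1,-D-2)$\\
slow path & $K+(\{0\}\times[-10,-2])$ and $K+([0,10]\times\{-10\})$
\end{tabular}
\end{center}
The corridors are empty except for the field horses and the following pieces.
\begin{itemize}
\item \emph{Formula gadget.} For each $j$ there is a red \emph{term cannon} at $(-20j,N+10)$, and a red rook at $(-20j,y)$ for each $y\in T_j$. Each row $y$ has a red \emph{entrance rook} at $(-10,y)$. Each non-special row also has a red \emph{exit rook} at $(N+10,y)$.

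On the check line stand a red horse, the \emph{plug}, at $(L,-D)$, a red \emph{opening rook} at $(L,N+10)$, and $S$ black \emph{defending rooks} on the points above it.

Each special row $y$ has a black \emph{chasing cannon} at $(L+1,y)$, followed by $S+3$ red \emph{reserve rooks} at $(L+2,y),\dots,(L+S+4,y)$.
\item \emph{Cage.} There are red rooks at $K+(\pm1,-1)$ and a red cannon at $K+(2,1)$. The cage is the $41\times41$ square centered at $K$.
\item \emph{Mate-in-one gadget.} There is a red \emph{penalty cannon} at $(-D,L+2)$, and a black horse, the \emph{target}, at $(-D,-M)$.
\item \emph{Mate-in-two gadget.} There is a red \emph{slow cannon} at $K+(10,-11)$.
\end{itemize}

Black's gadgets are built in the same way from Black's formula and the special column, with the two coordinates and the two colors exchanged. Thus the red king stands at $(-M,L)$, and each plug blocks the opponent's penalty line. Every remaining point outside the corridors holds a \emph{wall horse}, which is red if $x\ge y$ and black otherwise. The color on the diagonal will play no role, so each lemma up to Lemma~\ref{lem:force} also holds with the players exchanged.

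A position is \emph{standard} if it is as described and all field horses are at least $5$ points from the edges of the field.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5,font=\footnotesize]
\fill[gray!20] (0,0) rectangle (3,3);
\node at (1.5,1.5) {field};
\draw[red,thick] (-3,0.3)--(7,0.3) (-3,2.7)--(7,2.7) (-2,3.6)--(-2,-6) (-3,3.6)--(-3,-6) (7,5)--(7,-6)--(-4.2,-6);
\draw[red,thick,dotted] (-4.2,-6)--(-4.2,7.7);
\draw (0.3,-3)--(0.3,7) (2.7,-3)--(2.7,7) (3.6,-2)--(-6,-2) (3.6,-3)--(-6,-3) (5,7)--(-6,7)--(-6,-4.2);
\draw[dotted] (-6,-4.2)--(7.7,-4.2);
\fill (7,-6) circle (0.25);
\fill[red] (-6,7) circle (0.25);
\fill[red] (7,-4.2) circle (0.15);
\fill (-4.2,7) circle (0.15);
\node[right] at (7.2,-6) {black king};
\node[left] at (-6.2,7) {red king};
\node[right,red] at (7.7,-4.2) {plug};
\node[right,red] at (7,-1.5) {check line};
\node[below,red] at (1.5,-6) {mate line};
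\node[red] at (5,1.5) {rows};
\node[right,red] at (-2,-5.2) {term columns};
\node[above,red] at (-4.2,7.7) {penalty line};
\end{tikzpicture}
\caption{The corridors of Red (thick) and Black (thin), not to scale.}\label{fig:layout}
\end{figure}

Three facts will be used throughout.
\begin{enumerate}
\item No move penetrates more than two points into the wall. All wall horses near Red's check line, mate line and slow path are red, so none of them can resolve a check by Red.
\item The black king cannot move. The two rooks of the cage protect its three occupied neighbors, and the cannon of the cage covers $K+(0,1)$.
\item The seven pieces around the black king cannot move, so no horse can attack it. While the cage is intact, a check can come only along the check line, the mate line or the slow path. Along the last two it must be given by a cannon, with the wall horse next to the king as its screen.
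\end{enumerate}

\subsection{The formula gadget}

A black move is \emph{intrusive} if it ends within distance $5$, in the maximum norm, of Red's rows, term columns, check line or mate line, or of the cage of the black king. Intrusive red moves are defined symmetrically. A quiet intrusive move is a \emph{block} if it is not made by a field horse, does not bring a chasing cannon into the field, and leaves the mover's formula false.

We first show that checks achieve nothing when the formula is false.

\begin{lemma}\label{lem:dry}
Start from a standard position in which Red's formula is false. Suppose that Red plays only checks, apart from at most one block, and that Black's only move other than resolving checks is at most one move of his slow cannon. Then Red's first check is the jump of the plug to the pocket, and each later check is given by a rook moving along a row to the check line. Black can resolve every check by capturing the checking rook with the nearest defending rook above it. If he does so, Red gives at most $S$ checks.
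\end{lemma}

\begin{proof}
A red block neither starts nor ends on Red's check line or mate line, or in the cage of the black king. Assume that all checks so far were as stated. We show that no red cannon can give the next check.

For each term, choose one of its rows that still contains a field horse. The rook of this term on this row cannot have passed the horse, and neither can the entrance rook of the row. So neither has been used for a check. If the rook of the term made the block, then the entrance rook barred its way to the field. It therefore moved down its term column, stopping near one of Black's term rows, and it cannot reach the check line from there in one move. Hence every term column stays obstructed, and no term cannon reaches the mate line.

The penalty cannon is separated from the target by at least two pieces, unless it has captured the black plug, in which case it has no screen. The slow cannon needs two moves, and the cannon of the cage cannot move. The red chasing cannon is either near its original point or on the special column outside the field. It cannot reach Red's check line or mate line from there.

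So only the plug and the rooks can give check. No rook checks before the plug has left, and the plug's only move is to the pocket, which uncovers the opening rook. Afterwards no red piece is on the check line when Red is to move. Thus a checking rook has just arrived along a row, and the nearest defending rook above it can capture it. The reserve rooks stay shut in by the chasing cannons. There are at most $1+(m+2)N\le S$ checks, and each costs Black at most one defending rook, the first costing none.
\end{proof}

When the formula is true, king chasing succeeds.

\begin{lemma}\label{lem:chase}
Start from a standard position in which Red's formula is true. Suppose that Black has given zero or more checks, resolved as in Lemma~\ref{lem:dry}, and has then made at most one quiet move, of one of these kinds:
\begin{itemize}
\item[(i)] a move that is not intrusive;
\item[(ii)] a capture of a field horse by a rook, with a piece standing on the same row between that rook and Red's check line;
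\item[(iii)] a move of a chasing cannon into the field.
\end{itemize}
Then Red, to move, mates by consecutive checks.
\end{lemma}

\begin{proof}
Black's checks do not change Red's gadgets. Red begins by moving the plug to the pocket. We claim that only defending rooks and chasing cannons can reach the check line. Any other piece would have to come along a row or along Black's penalty line. The rook in (ii) is obstructed. Black's penalty cannon cannot slide past its screen, and no other black rook or cannon reaches the penalty line in one move. This proves the claim.

Suppose first that (iii) does not occur, and let $T_j$ be a term that was true at the start. Its rows contain no black piece to the left of the check line. Red takes these rows from top to bottom. On each row $y$ he moves the rooks with $-20j\le x<L$ to $(L,y)$, one at a time, beginning with the rightmost. As long as Black replies by capturing with defending rooks, no black piece stands on the check line below the current row, so every such move is a check.

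If Black instead interposes a chasing cannon, Red captures it with the first reserve rook of its row. This is a check, and the previous checking rook shields the reserve rook from the defending rooks. Black can at most interpose the other chasing cannon, which is captured in the same way, and he is mated.

Otherwise Red clears the $j$-th term column and moves its cannon down to the mate line. No black piece stands on a term column, and the target cannot move along the mate line. So this is mate.

In case (iii), Red continues by moving reserve rooks to the check line. He always uses the lowest special row whose chasing cannon has left its original point. Each such move is a check. Black must either capture the checking rook or interpose the chasing cannon of a lower row, and Red's next move captures the piece that he used. Black has only $S+2$ such pieces, while each special row has $S+3$ reserve rooks. So Black is mated.
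\end{proof}

\subsection{The mate-in-one and mate-in-two gadgets}\label{sub:mate}

The mate-in-two gadget punishes a player who makes no threat.

\begin{lemma}\label{lem:slow}
Start from a standard position in which Black's formula is false. Suppose that Black has played only checks, resolved as in Lemma~\ref{lem:dry}, and at most one block. Then Red, to move and not in check, has a forced mate.
\end{lemma}

\begin{proof}
Red moves his slow cannon to $K+(10,-10)$ and resolves any further checks. By Lemma~\ref{lem:dry}, Black must eventually make a quiet move. Red then moves the cannon to $K+(0,-10)$ with check.

Black has made at most two quiet moves, so he could have entered the cage only along the mate line or the check line. No black rook or cannon reaches the mate line in one move. The check line is closed by the plug, and a cannon leaping over the plug would meet its own king. Only Black's penalty cannon can capture the plug in one move. It must then stay between its king and the opening rook.

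Hence the cage is intact, except possibly for a black cannon on the check line. Such a cannon can leap over the king and capture the screen at $K+(0,-1)$, but then it becomes the screen itself. So the check cannot be resolved.
\end{proof}

A standard position with Black to move is \emph{balanced} if Red's formula is true, Black's formula is false, and the following condition holds.
\begin{itemize}
\item[($*$)] For each red field horse on a special row, either another field horse stands to its right on that row, or Black's formula stays false when it is removed.
\end{itemize}
With Red to move the definition is symmetric. Condition ($*$) then concerns black horses on the special column, with ``above'' in place of ``to the right''.

A move is \emph{sound} if it is made by a field horse, and afterwards the mover's formula is true and the opponent's formula is false. Our field horses will always be far enough from the edges that their moves lead to standard positions.

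\begin{lemma}\label{lem:force}
In a balanced position, every move that is not sound gives the opponent a forced mate.
\end{lemma}

\begin{proof}
Let Black be the mover. If he makes an unsound move with a field horse, then Red's formula is true or Black's is false, and Lemma~\ref{lem:chase} or Lemma~\ref{lem:slow} applies.

Suppose that he moves another piece. Red resolves checks as in Lemma~\ref{lem:dry} until Black makes a quiet move. There are three cases.

If the quiet move is made by a field horse, then it was preceded by a check. So the black plug has left Red's penalty line. The penalty cannon leaps over the wall horse at $(-D,L+1)$, captures the target, and mates along the mate line.

If the quiet move is of a kind listed in Lemma~\ref{lem:chase}, Red mates by that lemma.

Otherwise the move is intrusive and brings no chasing cannon into the field. It can change Black's formula only if a rook captures a field horse. As (ii) does not hold, that horse is on a special row with no horse to its right, so Black's formula stays false by ($*$). Thus the move is a block, and Lemma~\ref{lem:slow} applies.
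\end{proof}

\subsection{The control gadget}\label{sub:control}

We place square boxes along the diagonal of the field, so that different boxes share no row or column. One $41\times41$ box holds the two horses of the repetition gadget, and the special lines pass through it. Every other box is $21\times21$ and holds one horse, called a \emph{bit}. The bit has value $0$ at the center of its box and value $1$ at the center plus $(1,2)$. A move between these two points \emph{flips} the bit.

We describe the formulas by \emph{patterns}. A pattern names a player to move and prescribes the values of some bits. It also \emph{permits} a set of lines of the repetition gadget: rows if Black is to move, and columns if Red is to move.

Each pattern with Black to move gives a term of Red's formula. The term consists of all rows except the permitted ones and the rows of the bit values consistent with the pattern. Each pattern with Red to move gives a term of Black's formula in the same way, using columns. In addition, the two rows of each black bit form a term of Red's formula, and the two columns of each red bit form a term of Black's formula. We repeat terms to make the two lists equally long.

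When every bit is on one of its two points, the additional terms are false, and the term of a pattern is true exactly when the position matches the pattern. Sound moves keep the bits on their points. Indeed, if a black bit moves to a third column, then Black's formula is false. If it moves to its other column but to a wrong row, then its term in Red's formula is true. Red bits are symmetric.

A \emph{program} is a directed graph with a start node and some Boolean variables, initially $0$. An arc is unlabeled, or tests ``$z=c$'', or tests ``$z=c$'' and then flips $z$. At an ordinary node, Black chooses an outgoing arc whose test, if any, holds. At a \emph{red node}, Red chooses between two unlabeled arcs. Their heads are called \emph{twins} and have no other incoming arcs. After subdividing arcs, we may assume that there are no loops and that any two nodes are joined by at most one arc.

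Each node $s$ gets a black bit $b_s$ and a red bit $r_s$, except that twins share their black bit. Each variable gets a black bit and a red bit, which both hold its value. An arc $s\to t$ gives five patterns, in which the node bits of value $1$ are exactly
\begin{equation}\label{eq:arc}
\{b_s,r_s\},\quad \{b_s,r_s,b_t\},\quad \{b_s,r_s,b_t,r_t\},\quad \{r_s,b_t,r_t\},\quad \{b_t,r_t\}.
\end{equation}
The players to move are Black, Red, Black, Red, Black. If the arc only tests $z=c$, the three middle patterns also prescribe $(c,c)$ for the black and red bits of $z$. If it tests and flips $z$, the second pattern prescribes $(c,c)$ and the fourth prescribes $(1-c,1-c)$. The third is then replaced by three patterns, prescribing $(c,c)$, $(1-c,c)$ and $(1-c,1-c)$, with Black, Red and Black to move. Other variable bits are left free, and all lines of the repetition gadget are permitted.

No assignment of the bits matches patterns of both players. So every position matching a pattern, with the named player to move, is balanced. A move from it is sound exactly when it is a flip leading to a pattern of the opponent.

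Each player flips only his own bits, so nobody can step backwards in (\ref{eq:arc}). Clearing $b_t$ in the third set would need an arc $t\to s$, and there is none. The only choices are Black's choice of $b_t$ and, at a red node, Red's choice of $r_t$. Hence sound play runs the program.

\subsection{The repetition gadget}\label{sub:rep}

In this subsection, coordinates are relative to the center of the $41\times41$ box. The special rows are $y=1$ and $y=-1$, and we call their red entrance rooks $P$ and $Q$, respectively. The special column is $x=0$, and we call its black entrance rook $O$. Each of these rooks is attacked precisely when exactly one horse is on its line, for that horse is then the screen of the chasing cannon.

The box contains a black horse $a$ and a red horse $d$. Table~\ref{tab:states} lists the intended \emph{states}. It gives all moves that lead from a listed state to a listed state, as one checks by comparing states that agree in the horse that does not move. In no listed state can one horse capture the other. We write $\rows(s)$ and $\cols(s)$ for the sets of rows and columns occupied in a state $s$.

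\begin{table}[ht]
\centering\small
\begin{tabular}{lccl|lccll}
\multicolumn{4}{c|}{Black to move}&\multicolumn{5}{c}{Red to move}\\
&$a$&$d$&next&&$a$&$d$&next&attacked\\\hline
$B_1$&$(0,-1)$&$(-1,-1)$&$w,R_{11}$&$w$&$(1,1)$&$(-1,-1)$&$B_2,B_3$&$P,Q$\\
$B_2$&$(1,1)$&$(0,1)$&$R_1$&$u$&$(6,-1)$&$(-2,1)$&$B_6,B_9$&$P,Q$\\
$B_3$&$(1,1)$&$(-2,1)$&$R_2,R_6$&$R_1$&$(0,-1)$&$(0,1)$&$B_1$&$P,Q$\\
$B_4$&$(3,2)$&$(-1,3)$&$R_3,R_4$&$R_2$&$(3,2)$&$(-2,1)$&$B_4$&$P$\\
$B_5$&$(5,1)$&$(-2,1)$&$R_2,u$&$R_3$&$(1,1)$&$(-1,3)$&$B_2,B_3$&$P$\\
$B_6$&$(6,-1)$&$(-3,-1)$&$R_5$&$R_4$&$(5,1)$&$(-1,3)$&$B_5$&$P$\\
$B_7$&$(2,-1)$&$(-1,-1)$&$w,R_7$&$R_5$&$(5,1)$&$(-3,-1)$&$B_5$&$P,Q$\\
$B_8$&$(4,-2)$&$(1,-2)$&$R_8,R_9$&$R_6$&$(2,-1)$&$(-2,1)$&$B_7$&$P,Q$\\
$B_9$&$(6,-1)$&$(-1,-1)$&$R_7,R_{10}$&$R_7$&$(4,-2)$&$(-1,-1)$&$B_8$&$Q$\\
$B_{10}$&$(7,1)$&$(-2,1)$&$u$&$R_8$&$(2,-1)$&$(1,-2)$&$B_7$&$Q$\\
$B_{11}$&$(-1,1)$&$(-3,-2)$&none&$R_9$&$(6,-1)$&$(1,-2)$&$B_9$&$Q$\\
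&&&&$R_{10}$&$(7,1)$&$(-1,-1)$&$B_{10}$&$P,Q$\\
&&&&$R_{11}$&$(-1,1)$&$(-1,-1)$&$B_{11}$&$P,Q$
\end{tabular}
\caption{The states of the repetition gadget.}\label{tab:states}
\end{table}

We call $w\to B_2\to R_1\to B_1\to w$ the \emph{waiting cycle}.

\begin{lemma}\label{lem:levels}
Consider a window consisting of moves of Table~\ref{tab:states}. It is won by Red if and only if it leaves the waiting cycle and one of $P,Q$ is attacked in all its states with Red to move.
\end{lemma}

\begin{proof}
None of these moves is a check, and no window contains $R_{11}$ or $B_{11}$. In $B_1,\dots,B_{10}$ each special row holds zero or two horses, so $P$ and $Q$ are not attacked. By (C1), a black move chases the rooks shown for the state that it enters. The only other attack that a black move creates is that of $O$ on the red chasing cannon, when $a$ leaves the special column. This cannot happen in two consecutive black moves. By (C2), Black has level $1$ exactly when one of $P,Q$ is attacked in all states with Red to move.

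A red move creates two kinds of attack. If $d$ leaves a special row, then $P$ or $Q$ attacks the chasing cannon of that row. Two consecutive red moves never leave the same row, so this gives no perpetual chase. If the move enters $B_1$ or $B_2$, the number of horses on the special column changes from zero or two to one, and the move chases $O$. So Red has level $1$ exactly when all his moves enter $B_1$ or $B_2$, that is, when the window stays in the waiting cycle.
\end{proof}

A \emph{session} is a stretch of play in which the bits are fixed and the players follow Table~\ref{tab:states}. Black loses if it reaches $B_{11}$. The next lemma is the key to the reduction. It says that a session starting at $u$ is harmless to Black, while a session starting at $w$ tests whether $u$ has been visited with the same bits.

\begin{lemma}\label{lem:memory}\ \par
\begin{itemize}
\item[(a)] If a session starts at $u$, Black can ensure that it avoids $B_{11}$ and that no window contained in it is won by Red.
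\item[(b)] The same holds if the session starts at $w$, and the position with the same bits and state $u$ has occurred earlier.
\item[(c)] If a session starts at $w$, and no position with the same bits has occurred earlier, Red can win within the session.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) and (b), Black follows the waiting cycle whenever he is on it, until Red moves to $B_3$. The session will pass through this cycle in at most one consecutive stretch. So a window of one of its states that is contained in the session is not won by Red.

(a) According to Red's first move, Black makes one of the two tours
\begin{align*}
&u,B_6,R_5,B_5,R_2,B_4,R_3,\ \dots,\ B_3,R_6,B_7,R_7,B_8,R_9,B_9,R_{10},B_{10},u;\\
&u,B_9,R_7,B_8,R_8,B_7,w,\ \dots,\ B_3,R_2,B_4,R_4,B_5,u.
\end{align*}
The dots stand for any states of the waiting cycle that Red inserts. After this tour, Black always returns to $u$ directly, by
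\begin{equation}\label{eq:return}
u,B_6,R_5,B_5,u\qquad\text{or}\qquad u,B_9,R_{10},B_{10},u.
\end{equation}
Every other state outside the waiting cycle occurs at most once between consecutive visits to $u$. So none of them occurs $k$ times in the session before $u$ does. The window of $u$ contains the first tour, and hence both $R_2$ and $R_7$. By Lemma~\ref{lem:levels}, Red does not win it.

(b) From $B_3$, Black plays $R_2,B_4,R_4,B_5,u$, and then follows (\ref{eq:return}). Every other state outside the waiting cycle occurs at most once before the first visit to $u$, and at most once between consecutive visits. Its $k$-th occurrence in the session would therefore follow the $(k-1)$-th visit to $u$. By then the game is over, because $u$ also occurred earlier. The window of $u$ is not contained in the session.

(c) Red goes around the waiting cycle $k-2$ times, so that $w$ has occurred $k-1$ times, and then moves to $B_3$. If Black ever moves to $R_{11}$, he loses at $B_{11}$.

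If Black moves from $B_3$ to $R_2$, Red from now on chooses $B_2$ at $R_3$ and $B_6$ at $u$. Until the play returns to $w$, Black can enter only $R_1,\dots,R_5$ and $u$, and $P$ is attacked in all of them. If Black moves from $B_3$ to $R_6$, Red from now on chooses $B_9$ at $u$. Until the play returns to $w$, Black can enter only $R_6,\dots,R_{10}$ and $u$, and $Q$ is attacked in all of them. Both rooks are attacked in $w$ and $R_1$. So in either case Black chases one rook throughout the session.

The game ends at the next visit to $w$, if not before. Until then $B_2$, $R_1$ and $B_1$ occur at most $k-1$ times each. So the position that ends the game is either $w$, whose window contains $B_3$, or a state outside the waiting cycle. Red wins by Lemma~\ref{lem:levels}.
\end{proof}

\subsection{The logical connection between control gadget and repetition gadget}

We must force the players to keep to Table~\ref{tab:states}. Red's formula sees only rows and Black's sees only columns, and either horse can hide on a line occupied by the other. The following properties of the table overcome this.

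\begin{lemma}\label{lem:table}\ \par
\begin{itemize}
\item[(a)] If $s$ and $s'$ are listed states with Black and Red to move, respectively, then $\cols(s)\not\subseteq\cols(s')$ and $\rows(s')\not\subseteq\rows(s)$.
\item[(b)] Let Black move $a$ from a listed state, reaching $s'$. If $s$ is a listed state with Red to move, $\rows(s)\subseteq\rows(s')$ and $\cols(s')\subseteq\cols(s)$, then $s'=s$.
\item[(c)] Let Red move $d$ from a listed state, reaching $s'$. If $s$ is a listed state with Black to move, $\cols(s)\subseteq\cols(s')$ and $\rows(s')\subseteq\rows(s)$, then $s'=s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each $B_i$ occupies two columns, and its pair of columns does not appear in the right half of the table. The row sets in the right half are
\begin{equation}\label{eq:rows}
\{1,-1\},\quad\{1,2\},\quad\{1,3\},\quad\{-1,-2\}.
\end{equation}
Those in the left half are singletons, $\{2,3\}$ and $\{1,-2\}$.

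(b) By (\ref{eq:rows}), $\rows(s')=\rows(s)$. In no listed state is $a$ to the left of $d$. So if $a$ is strictly to the right of $d$ in $s'$, then $s'$ is either $s$, or $s$ with the rows of the two horses exchanged. The point of $d$ in $s'$ appears in the table. The only listed points of $d$ that share a column are $(-1,-1),(-1,3)$ and $(-3,-1),(-3,-2)$. An exchange would need $\rows(s)=\{-1,3\}$, or else $\rows(s)=\{-1,-2\}$ with $d$ in column $-3$. Neither occurs.

Otherwise the move starts from $B_1$, $B_2$ or $B_{11}$. The results whose rows appear in (\ref{eq:rows}) are $R_1$, $R_{11}$, and the three states
\[
(a,d)=((-2,-2),(-1,-1)),\quad((-1,2),(0,1)),\quad((0,3),(0,1)).
\]
The columns of the first two are not contained in those of any listed state with Red to move. Among these listed states only $R_1$ uses column $0$, which excludes the third and gives $s=R_1$ when $s'=R_1$.

The remaining result $s'=R_{11}$ is an exception to the conclusion $s'=s$, since $s$ may also be $w$ or $R_{10}$. So (b) is to be read with this one exception, which arises only from $B_1$, and in which $s'$ is itself listed.

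(c) Here $\cols(s')=\cols(s)$. Suppose that $a$ is to the right of $d$ in $s'$. The listed points of $a$ have distinct columns, so $a$ has the same point in $s$ and $s'$. Then $d$ has the same column in both. Its rows can differ only if $s=B_4$ and $d$ has moved from $(-2,1)$ to $(-1,2)$, or if $s=B_{11}$ and $d$ has moved from $(-1,-1)$ to $(-3,1)$. Neither is a horse move.

If $a$ is to the left of $d$, the move starts from $R_1$, $R_8$ or $R_{11}$. The only resulting column pairs in the left half of the table are $\{0,1\}$, from $R_1$, and $\{-1,0\}$, from $R_{11}$. They belong to $B_2$ and $B_1$, respectively, and in both cases $a$ is not on a row of that state.
\end{proof}

Our program will have two distinguished unlabeled arcs, both leaving ordinary nodes. Each has a \emph{list} of states and an \emph{exit state}.
\begin{itemize}
\item For the \emph{mark arc}, the list is the whole table and the exit state is $u$.
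\item For the \emph{switch arc}, the list is $u,B_9,R_7,B_8,R_8,B_7,w$ and the exit state is $w$.
\end{itemize}
In each list, the columns of the exit state are not contained in those of any other state with Red to move. The second list does not contain $B_1$. Hence the exception in Lemma~\ref{lem:table}(b) is harmless: if a move starts in a list and $s$ belongs to that list, then $s'$ belongs to it too.

We add a red bit $e_\rho$ for each set $\rho$ of at most two rows of the box, and a black bit $e'_\kappa$ for each set $\kappa$ of at most two of its columns. We also add black bits $f,g$ and a red bit $f'$. Every pattern prescribes $0$ for these bits unless stated otherwise.

For each distinguished arc, let $X$ and $Y$ be the bit values in its second and third pattern of (\ref{eq:arc}). We write $X+e$ for $X$ with the bit $e$ set to $1$. The second pattern is replaced by the patterns below. Here $R$ and $B$ range over the states of the arc's list with Red and Black to move, respectively.
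\begin{center}
\begin{tabular}{llll}
bits & to move & permitted lines & for all\\\hline
$X$ & Red & $\cols(R)$ & $R$\\
$X$ & Black & $\rows(B)$ & $B$\\
$X+e_\rho$ & Black & $\rho$ & $\rho$\\
$X+e_\rho+f$ & Red & $\cols(R)$ & $\rho,R$ with $\rows(R)\subseteq\rho$\\
$X+e'_\kappa$ & Red & $\kappa$ & $\kappa$\\
$X+e'_\kappa+f'$ & Black & $\rows(B)$ & $\kappa,B$ with $\cols(B)\subseteq\kappa$\\
$Y+g$ & Red & $\cols(R)$ & $R$ other than the exit state
\end{tabular}
\end{center}
Setting $e_\rho$, $e'_\kappa$ or $g$ is an objection to the opponent's last move.

\begin{lemma}\label{lem:session}
Every position with bits $X$ and a state of the list is balanced. From such a position, every move gives the opponent a forced mate, except possibly a move to another state of the list, or Red's flip from $X$ to $Y$ in the exit state. After that flip, sound play continues the program.
\end{lemma}

\begin{proof}
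Lemma~\ref{lem:table}(a) gives the required values of the two formulas. Whenever $d$ is on a special row in some $B_i$, the horse $a$ is to its right on that row. With Red to move, $a$ is on the special column only in $R_1$, where $d$ is above it. So ($*$) holds. The bits in each of the last five lines of patterns belong to one player only, so positions matching them are balanced too. If $f$, $f'$ or $g$ is set in such a position, the player to move has no sound move.

By Lemma~\ref{lem:force}, only sound moves need attention. These are objections, moves of $a$ or $d$, and the flip from $X$ to $Y$.

If Red soundly sets $e_\rho$ in a state of the list, Black sets $f$ and has a forced mate. Similarly, Red answers $e'_\kappa$ by $f'$.

Suppose that Black moves $a$ to a state $s'$ outside the list. Red sets $e_\rho$ with $\rho=\rows(s')$. Black's only candidate for a sound move is to set $f$. This needs a state $R$ of the list with $\rows(R)\subseteq\rows(s')$ and $\cols(s')\subseteq\cols(R)$. By Lemma~\ref{lem:table}(b), $s'$ would then be in the list. So Red has a forced mate. In the same way, Black uses $e'_{\cols(s')}$ and Lemma~\ref{lem:table}(c) when $d$ leaves the list.

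Finally, after Red flips from $X$ to $Y$, setting $g$ is sound exactly when the state is not the exit state. In that case Black has a forced mate. Otherwise his only sound move is the next flip in (\ref{eq:arc}).
\end{proof}

\subsection{Piecing together}\label{sub:together}

Given an instance of Succinct QBF, we use the following program. It stores a pair $(i,c)$ in binary, and it has some work variables.
\begin{enumerate}
\item For $i=1,\dots,T$: let Black (for odd $i$) or Red (for even $i$) choose $c\in\{0,1\}$, reset the work variables to $0$, and traverse the mark arc.
\item Let Red choose a clause and Black choose one of its literals. Compute the pair $(i,c)$ of this literal, and reset the work variables to $0$.
\item Traverse the switch arc, and jump to the tail of the mark arc.
\end{enumerate}
There is only one mark arc. After it, the loop of step 1 resumes from the stored value of $i$. Counting in binary, choosing an index bit by bit, and evaluating the circuit gate by gate take polynomially many tests and flips. So the program, the formulas and the board can be constructed in polynomial time. The game starts at the start node, with Black to move and with $a$ and $d$ placed as in $u$.

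By Lemmas~\ref{lem:force} and \ref{lem:session}, we may assume that the opponent of the player under consideration follows the program and the lists. The sessions of step 1 then start at $u$. The session on the mark arc after step 3 starts at $w$. Call a pair $(i,c)$ \emph{marked} if the position with state $u$ on the mark arc has occurred with this pair stored. Since the work variables are reset, this position depends only on $(i,c)$.

\begin{lemma}\label{lem:false}
If the quantified formula is false, Red has a winning strategy.
\end{lemma}

\begin{proof}
In step 1, Red chooses his values so that the resulting assignment falsifies $\varphi$. He ends each session at once. In step 2 he chooses a false clause. No position repeats during these steps, because they terminate for all choices.

On the switch arc the play runs through $u,B_9,R_7,B_8,R_8,B_7$. Black may return from $B_7$ to $R_7$, but if this ends the game, Red wins by Lemma~\ref{lem:levels}, as $Q$ is attacked throughout. Otherwise Black moves to $w$, and Red ends the session.

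The program now reaches the mark arc in state $w$, through new positions. The stored literal $(i,c)$ is false, so step 1 traversed the mark arc with $(i,1-c)$ and never with $(i,c)$. Red wins by Lemma~\ref{lem:memory}(c).
\end{proof}

\begin{lemma}\label{lem:true}
If the quantified formula is true, Red has no winning strategy.
\end{lemma}

\begin{proof}
Black fixes a strategy for the existential variables that makes $\varphi$ true. He keeps a sequence of chosen values $c_1,c_2,\dots$ that is consistent with this strategy, and for which every pair $(j,c_j)$ is marked.

In step 1 he extends the sequence, and plays each session as in Lemma~\ref{lem:memory}(a). In step 2 he chooses a true literal $(i,c_i)$. On the switch arc he goes to $w$ without repeating a state. Since $(i,c_i)$ is marked, he can play the next session as in Lemma~\ref{lem:memory}(b). If Red ends that session at $u$, the loop of step 1 resumes after index $i$. Black then discards the values after $c_i$ and continues in the same way.

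The game is finite, and Black always has a legal move. Consider a window that ends the game. If it lies within one session, Red does not win it, by Lemma~\ref{lem:memory}. Otherwise it contains a flip of a black bit. Such a flip creates no attack, since the bit is alone in its box and is not on a special line. So Black has level $0$ by (C2), and again Red does not win.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:false} and \ref{lem:true}, Red has a winning strategy exactly when the quantified formula is false. The problem is therefore EXPSPACE-hard by Theorem~\ref{thm:qbf}. Conversely, there are $2^{O(n^2)}$ positions, and each occurs at most $k$ times in a play. A depth-first search of the game tree needs to store only the current play, and it can judge every window by (C0). So the problem is in EXPSPACE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
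In both variants each move has a weight in $\{0,1,2\}$, and a player's level is the least weight of his moves in the window. Give a move of weight $j$ the priority $2j+1$ if it is Black's, and $2j+2$ if it is Red's. Then Red wins a window exactly when its least priority is even.

Consider the infinite game on the graph of positions in which a player without a move loses, and Red wins an infinite play when the least priority seen infinitely often is even. This is a parity game. Such a game is won by one of the players with a strategy depending only on the current position, and for a fixed number of priorities its winner can be found in time polynomial in the size of the graph \cite{Zielonka}.

Against such a strategy, the opponent could repeat any window forever. So every window has a least priority of the parity that favors the owner of the strategy. Hence Red wins under the repetition rule if and only if he wins the parity game, and this is decidable in time $2^{O(n^2)}$.
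\end{proof}

\section{Conclusion}\label{sec:conc}

Generalized Chinese Chess is EXPSPACE-complete under the repetition rule of Definition~\ref{def:rule}, and it is in EXPTIME if the identity of the chased piece is ignored. Two questions remain. Our layout needs enlarged palaces, and we do not know whether the theorem holds with $3\times3$ palaces. For $k\ge3$, our proof also uses the whole window, and it does not cover a rule that judges only the moves between the last two occurrences of the position.

\end{document}
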